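# Optimal Rate Exponents for Multinomial Logistic Regression from Mean Representatives of Random Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how accurately a multinomial logistic model can be estimated when each data block is replaced by its mean representative. We consider $N$ independent and identically distributed records in predetermined blocks of size $n$. The numbers $J$ of categories and $d$ of covariates are fixed, the coefficients and covariates are bounded, and the covariate distribution is nondegenerate but unknown. Uniformly consistent estimation is possible if and only if $n=N^{o(1)}$. For $n=(\log N)^a$ with $a\ge1$, the minimax error is $N^{-2/(a+3)+o(1)}$. At almost every coefficient vector, the optimal error is $N^{-s/(2s+a-1)+o(1)}$, where $1/s$ is the Seshadri constant of $J$ very general points in projective $d$-space. Splitting the blocks by response before averaging changes neither exponent. With two covariates, $J\ge10$ and $a>1$, the second exponent equals $\sqrt J/(2\sqrt J+a-1)$ if and only if Nagata's conjecture on plane curves holds for $J$ points. For $d\ge2$, we also obtain the exponent of the smallest signal that permits variable selection.

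**Keywords:** aggregated data; data localization; mean representative; minimax rate; Seshadri constant; variable selection

## 1. Introduction

Massive datasets are often stored in blocks that cannot be pooled, because of either their size or restrictions on transferring individual records. Divide-and-conquer, subsampling, and online updating methods for such data are reviewed in [1].

Representative approaches replace each block by a few artificial data points. The simplest is the mean representative (MR), which averages the covariates and the responses. Li and Yang [2] proposed score-matching representatives, which the sites recompute from the current parameter estimate. Zheng, Li, and Yang [3] improved them by splitting the blocks according to the response, and applied them to model selection. The guarantees in [3] require every record to be close to its representative, so the given blocks are first refined by clustering. That paper ends by pointing out the difficulty of outperforming mean representatives when the response has three or more categories.

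This raises a more basic question: how much information do mean representatives contain? Fitting the model directly to block averages is generally biased, but a different estimator might do much better. The question is especially relevant when the partition is unrelated to the data, so that the blocks do not shrink as the sample grows.

Several related problems have been studied. For binary responses, Weinberg and Umbach [4] showed that pools of a fixed size, formed within each outcome, again follow a logistic model. This was used for data confidentiality in [5]. Nonparametric estimation from sums of a fixed number of records, by taking roots of characteristic functions, was developed in [6,7]. Other methods use richer summaries, such as histograms [8] or polynomial moments [9], or keep the individual covariates and aggregate only the responses [10]. We are not aware of earlier optimal rates for logistic coefficients from block averages when the block size grows.

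In this paper, we find the optimal rate exponents for independent and identically distributed records, under a correctly specified model of fixed dimension with bounded coefficients and covariates. There are three main findings.

1. Plain block averages allow the error $N^{-1/2+o(1)}$ for blocks of size up to $(\log N)^{1+o(1)}$. The exponent then decreases, and uniform consistency is lost at polynomial block sizes.
2. Response-aided splitting alone does not improve the exponent.
3. At typical coefficients, more categories can make estimation easier. The exponent is determined by the algebraic curves that pass through the slope vectors with high multiplicity. For two covariates, it is governed by a conjecture of Nagata [11].

Our upper bounds are in the tradition of Hermite's approximations to exponentials [12] and of Schwarz lemmas with multiplicities [13]. Analytic reformulations of Nagata's conjecture appear in [14]. Our lower bounds use moment matching, as in [15,16]. The link between Seshadri constants and polynomial interpolation is due to [17,18]. What is new here is that this constant determines a statistical rate, from both sides.

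## 2. Mean Representatives under Multinomial Logistic Models

### 2.1. Model and Representatives

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(x,y)$, where $x\in\Omega=[-1,1]^d$, $y\in\{1,\dots,J\}$, and $J\ge2$. With $X=(1,x^T)^T$, we assume

$$\Pr(y=c\mid x)=\frac{\exp(\beta_c^TX)}{\sum_{c'=1}^J\exp(\beta_{c'}^TX)},\qquad \beta_c=(\alpha_c,b_c^T)^T,\qquad \beta_J=0. \tag{1}$$

We call $b_1,\dots,b_J\in\mathbb R^d$ the *slopes*. The parameter $\beta=(\beta_1,\dots,\beta_{J-1})$ lies in the Euclidean ball $\Theta=\{\|\beta\|\le R\}$. The law $P$ of $x$ is an unknown member of

$$\mathcal P=\{P\text{ on }\Omega:\ E_P(XX^T)\succeq\lambda I\}.$$

The numbers $J$, $d$, $R>0$, and $\lambda\in(0,1/3)$ are fixed.

The partition $I_1,\dots,I_K$ is chosen independently of the data, with $|I_k|=n\ge2$ and $N=Kn$. We consider two summaries.

* The **MR data** consist of the covariate mean $\bar x_k$ and the category proportions $\bar y_k=(\bar y_{k1},\dots,\bar y_{kJ})$ of each block.
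* The **response-aided mean representative (RAMR) data** consist of the count and the covariate mean of each category within each block.

The RAMR data determine the MR data. All our upper bounds use only MR data, and all our lower bounds allow RAMR data.

Limits are taken along a sequence of pairs $(N,n)$ with $N\to\infty$. We measure an estimator $\hat\beta$ by

$$\mathcal R(\hat\beta,\beta,\varepsilon)=\sup_{P\in\mathcal P}\Pr\nolimits_{\beta,P}\{\|\hat\beta-\beta\|>\varepsilon\}.$$

When $\log n=o(\log N)$, we denote

$$\Lambda=\log\frac{\log N}{\log n},\qquad a=\frac{\log n}{\Lambda},\qquad r(s)=\frac{s}{2s+(a-1)_+}. \tag{2}$$

Then $\Lambda\to\infty$. If $n=(\log N)^{a_0+o(1)}$, then $a\to a_0$.

### 2.2. Slope Configurations and the Seshadri Index

For a finite nonempty set $B\subset\mathbb C^d$ and an irreducible algebraic curve $\Gamma\subset\mathbb C^d$, define

$$s(B,\Gamma)=\frac{\sum_{b\in B}\operatorname{mult}_b\Gamma}{\deg\Gamma},\qquad s(B)=\sup_\Gamma s(B,\Gamma).$$

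We call $s(B)$ the *Seshadri index*. It is the reciprocal of the Seshadri constant of $\mathcal O_{\mathbb P^d}(1)$ at $B$.

The *$j$-jet* of an analytic function at a point is its list of Taylor coefficients of total order less than $j$. The *size* of a jet is the largest modulus in this list. Let $m_j(B)$ be the least $m$ such that polynomials of degree at most $m$ realize arbitrary $j$-jets simultaneously at all points of $B$. We use the following result of Cutkosky, Ein, and Lazarsfeld [18], specialized to the ideal sheaf of $B$ (see also Theorem 5.4.22 in [19]):

$$\lim_{j\to\infty}m_j(B)/j=s(B). \tag{3}$$

The next proposition collects standard facts about general configurations.

**Proposition 1.** *There is a number $s(J,d)$, with*

$$\max\{2,J^{1/d}\}\le s(J,d)\le\lceil J^{1/d}\rceil,$$

*such that the following hold for Lebesgue almost every $\beta$.*

1. *The slopes are distinct, and $B=\{b_1,\dots,b_J\}$ has $s(B)=s(J,d)$.*
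2. *For each $\sigma<s(J,d)$ and $c<J$, some irreducible curve $\Gamma$ through $b_c$ and $b_J$ has $s(B,\Gamma)>\sigma$.*

All proofs are given in the appendices. Table 1 lists values of the index. Its first three rows follow from Proposition 1, and the planar values for $5\le J\le8$ are classical [20].

**Table 1.** Seshadri indices and the corresponding exponents at $a=2$.

| Covariates | Categories | $s(J,d)$ | $r(s(J,d))$ |
|---|---|---|---|
| $d=1$ | any $J$ | $J$ | $J/(2J+1)$ |
| any $d$ | $J\le2^d$ | $2$ | $2/5$ |
| any $d$ | $J=k^d$ | $k$ | $k/(2k+1)$ |
| $d=2$ | $J=5,6$ | $5/2$ | $5/12$ |
| $d=2$ | $J=7$ | $8/3$ | $8/19$ |
| $d=2$ | $J=8$ | $17/6$ | $17/40$ |

### 2.3. Transform-Matching Estimator

For $t\in\mathbb C^d$, let $M_c(t)=E[\mathbf 1\{y=c\}e^{t^Tx}]$ and $M=\sum_cM_c$. Independence and Model (1) give, respectively,

$$E\big[\bar y_{kc}\,e^{nt^T\bar x_k}\big]=M_c(t)M(t)^{n-1},\qquad M_c(t)=e^{\alpha_c}M_J(b_c+t). \tag{4}$$

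The first identity allows us to recover the $j$-jets of the $M_c$ at zero. For $n\ge j$, the error is roughly $K^{-1/2}(n/j)^{j/2}$. By the second identity, these are jets of a single entire function at the $J$ slopes. We will show that they typically determine $\beta$ up to roughly $j^{-sj}$, where $s$ is the Seshadri index. Algorithm 1 balances the two errors.

**Algorithm 1: Transform matching.**

**Data:** The MR data, their grand mean $\bar x$, and a target index $s\ge2$.

**Result:** An estimate $\hat\beta^{(s)}$, defined for all large $N$.

1. Set $j_*=\log N/\{\Lambda[2s+(a-1)_+]\}$, $j=\lfloor j_*\rfloor-1$, and $\varrho=(8d)^{-1}\min\{1,\sqrt{j/n}\}$.
2. Form $A_c(t)=K^{-1}\sum_k\bar y_{kc}\,e^{nt^T\bar x_k}$ for each $c$.
3. For a candidate $(\beta',P')\in\Theta\times\mathcal P$ with transforms $M'_c$ and $M'$, define
$$T(\beta',P')=\max_c\sup_{\|t\|_\infty\le\varrho}\Big|e^{-nt^T\bar x}\big\{A_c(t)-M'_c(t)M'(t)^{n-1}\big\}\Big|.$$
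4. Choose a candidate with $T\le\inf T+K^{-1/2}$, and report its $\beta'$.

The choice can be made measurably from a countable dense set of candidates. We make no claim about its computational cost.

## 3. Optimal Rates and Variable Selection

### 3.1. Worst-Case Coefficients

**Theorem 1.** *Under the assumptions of Section 2.1, fix $\eta\in(0,1)$.*

1. *If $\log n=o(\log N)$, then*
$$\sup_{\beta\in\Theta}\mathcal R\big(\hat\beta^{(2)},\beta,N^{-(1-\eta)r(2)}\big)\to0.$$
2. *If $\log n=o(\log N)$, then every estimator based on RAMR data satisfies*
$$\liminf\ \sup_{\beta\in\Theta}\mathcal R\big(\hat\beta,\beta,N^{-(1+\eta)r(2)}\big)\ge1/2.$$
3. *If $n\ge N^\kappa$ for a fixed $\kappa>0$, then there is an $\varepsilon>0$ such that every estimator based on RAMR data satisfies $\liminf\sup_{\beta\in\Theta}\mathcal R(\hat\beta,\beta,\varepsilon)\ge1/2$.*

Since $r(2)\log N\to\infty$ in part 1, uniformly consistent estimation is possible exactly when $\log n=o(\log N)$. The exponent is $1/2$ for $a\le1$ and $2/(a+3)$ for $a\ge1$.

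### 3.2. Typical Coefficients

The lower bound in Theorem 1 uses coefficients with only two distinct slopes. Our main result gives the exponent at almost every coefficient vector. It remains uniform over the covariate distribution.

**Theorem 2.** *Under the assumptions of Section 2.1, suppose $\log n=o(\log N)$. Let $s=s(J,d)$ and fix $\eta\in(0,1)$.*

1. *For almost every $\beta\in\Theta$,*
$$\mathcal R\big(\hat\beta^{(s)},\beta,N^{-(1-\eta)r(s)}\big)\to0.$$
2. *For every estimator based on RAMR data, almost every $\beta\in\Theta$ satisfies*
$$\limsup\ \mathcal R\big(\hat\beta,\beta,N^{-(1+\eta)r(s)}\big)\ge1/2.$$

In particular, for fixed $d$ and $a$, the exponent approaches $1/2$ as $J$ increases.

Nagata's conjecture [11] states that $s(B,\Gamma)<\sqrt J$ for every curve $\Gamma$ when $B$ consists of $J\ge10$ very general points in the plane. Nagata proved it when $J$ is a perfect square. For other $J$, the number $\sqrt J$ is irrational, so by Proposition 1 the conjecture is equivalent to $s(J,2)=\sqrt J$. Since $r(s)$ is strictly increasing for $a>1$, Theorem 2 yields the following corollary.

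**Corollary 1.** *Let $d=2$, $J\ge10$, and $n=(\log N)^{a_0+o(1)}$ with $a_0>1$. Let $r^*$ be the supremum of all $r$ such that some estimator based on MR data has $\mathcal R(\hat\beta,\beta,N^{-r})\to0$ for almost every $\beta$. Then*

$$r^*\ge\frac{\sqrt J}{2\sqrt J+a_0-1},$$

*with equality if and only if Nagata's conjecture holds for $J$ points.*

**Remark 1.** The lower bounds concern means released once. They do not apply to the iterations in [2,3], in which sites evaluate scores at parameters supplied by the center. Access to those scores suffices to compute the full-data estimate. For random blocks, the improvement in exponent therefore requires more than splitting by response.

### 3.3. Variable Selection

Call the $l$th covariate *active* if $\max_c|b_{cl}|>0$. Let $\Theta(\tau)$ consist of those $\beta\in\Theta$ for which this maximum is at least $\tau$ for every active covariate.

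**Corollary 2.** *Suppose $d\ge2$ and $\log n=o(\log N)$, and fix $\eta\in(0,1)$.*

1. *If $\tau=N^{-(1-\eta)r(2)}$, then thresholding the slopes of $\hat\beta^{(2)}$ at $\tau/2$ recovers the active set with probability tending to one, uniformly over $\Theta(\tau)\times\mathcal P$.*
2. *If $\tau=N^{-(1+\eta)r(2)}$, then every selection rule based on RAMR data has a worst-case error probability of at least $1/2-o(1)$ over $\Theta(\tau)\times\mathcal P$.*

## 4. Conclusions

Under Model (1), mean representatives need not be close to their records to be informative. Averages of random blocks of logarithmic size retain the parametric exponent. For larger polylogarithmic blocks, the typical exponent is determined by the Seshadri index, with or without response-aided splitting.

Our results identify exponents and leave lower-order factors undetermined. The convergence in Theorem 2 is not claimed to be uniform in $\beta$. It would be useful to find an efficient implementation of Algorithm 1, and to treat other link functions and blocks with different covariate distributions.

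## Appendix A. Lemmas on Polynomial Interpolation

Throughout the appendices, $C$ denotes a constant that may change from line to line. It never depends on $j$, $n$, $N$, or the covariate distributions. It may depend on the fixed quantities in the statement being proved.

**Proof of Proposition 1.** Consider a *type* $(e;\mu_1,\dots,\mu_J)$ of nonnegative integers with $e\ge1$. Say that a configuration of $J$ distinct points *admits* this type if some irreducible curve of degree $e$ has multiplicity at least $\mu_c$ at $b_c$ for every $c$.

By Chevalley's theorem applied to the Chow variety, the configurations admitting a given type form a constructible subset of $(\mathbb C^d)^J$. Hence either this subset or its complement lies in a proper algebraic subset. In the second case, call the type *dense*.

Outside a countable union of proper algebraic subsets, the points are therefore distinct and admit exactly the dense types. These exceptional subsets can be taken to be translation invariant. They consequently meet the real configurations with $b_J=0$ in a null set. For all remaining configurations, $s(B)$ is the supremum of $\sum_c\mu_c/e$ over dense types. We take this as $s(J,d)$.

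A line through two of the points gives $s(J,d)\ge2$. A multiplicity never exceeds the degree, so a dense type with ratio above one has at least two positive multiplicities. Permuting the multiplicities preserves density. We may thus place two positive multiplicities at $c$ and $J$, which proves part 2.

Counting dimensions gives $\binom{m_j(B)+d}{d}\ge J\binom{j-1+d}{d}$. By (3), $s(J,d)\ge J^{1/d}$.

Finally, let $k=\lceil J^{1/d}\rceil$ and take $J$ points $B_0\subset\{1,\dots,k\}^d$. On any irreducible curve, some coordinate $z_l$ is nonconstant. Bézout's theorem for the hyperplanes $z_l=1,\dots,k$ gives $s(B_0)\le k$. For each $j$, the rank condition $m_j(B)\le m_j(B_0)$ holds outside a proper algebraic subset. Applying (3) again gives $s(J,d)\le k$. ∎

The same Bézout argument shows that every two-point set has index $2$.

The next two lemmas make the two sides of (3) quantitative. Below the index of a curve, the jets of a polynomial control it along that curve. Above the index of $B$, arbitrary jets can be interpolated. Both statements lose only an exponential factor.

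**Lemma A1.** *Let $\Gamma$ be an irreducible curve, $0<\sigma<s(B,\Gamma)$, and $R_1>0$. For all large $j$, every polynomial $f$ of degree at most $\sigma j$ whose $j$-jets on $B$ have size at most one satisfies*

$$|f|\le C^j\quad\text{on }\Gamma\cap\{\|z\|\le R_1\}.$$

**Proof.** Let $\tilde\Gamma$ be the normalization of the projective closure of $\Gamma$. It is a compact connected Riemann surface. Let $Z_\infty$ be the pullback of the hyperplane at infinity. Let $Z$ be the divisor whose order at a point $p$ over $b\in B$ is $\min_l\operatorname{ord}_p(z_l-b_l)$. Then $\deg Z/\deg Z_\infty=s(B,\Gamma)$.

Choose positive integers $e_0,e_1$ with $\sigma<e_1/e_0<s(B,\Gamma)$. After multiplying both by a large integer, the divisor $e_0Z-e_1Z_\infty$ has degree at least the genus. The Riemann–Roch theorem gives a nonzero meromorphic function $v$ with

$$\operatorname{div}v\ge e_1Z_\infty-e_0Z.$$

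Put $k=\lfloor j/e_0\rfloor$. For large $j$ we have $ke_1>\sigma j$. Thus $fv^k$ vanishes at infinity and has poles only on $Z$.

For $p$ over $b\in B$, let $f_p$ be the Taylor polynomial of $f$ at $b$ of degree less than $j$. Then $(f-f_p)v^k$ is holomorphic near $p$, because $ke_0\le j$. Fix smooth cutoffs $\chi_p$, equal to one near $p$ and supported in small disjoint discs. The function

$$\psi=fv^k-\sum_p\chi_pf_pv^k$$

is smooth on $\tilde\Gamma$ and vanishes at infinity. Moreover, $\bar\partial\psi=-\sum_pf_pv^k\,\bar\partial\chi_p$. This is bounded by $C^j$, since each $f_p$ has Taylor coefficients of modulus at most one and $v$ is bounded on the supports of the $\bar\partial\chi_p$.

On a compact Riemann surface, the oscillation of a smooth function is at most $C\sup|\bar\partial\psi|$. This follows from Green's representation formula, since the gradient of the Green function has uniformly bounded integral. Hence $|\psi|\le C^j$.

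Take $R_2>R_1$ so large that $\{\|z\|=R_2\}$ avoids the cutoffs and the zeros of $v$. On this set, $|f|=|\psi||v|^{-k}\le C^j$. The maximum principle completes the proof. ∎

**Lemma A2.** *Let $\sigma>s(B)$. For all large $j$, any $j$-jets on $B$ of size at most one are realized by a polynomial of degree at most $\sigma j$ whose coefficients have modulus at most $C^j$.*

**Proof.** We use a Weierstrass division argument. Fix $\sigma_1\in(s(B),\sigma)$. By (3), there are an integer $i$ and polynomials $g_1,\dots,g_d$ of degree at most $\sigma_1i$ such that

$$g_l(b+t)=t_l^i+O(\|t\|^{i+1})\qquad\text{for all }b\in B.$$

Consider the Banach algebra of tuples $\phi=(\phi_b)_{b\in B}$ of power series, with norm $\sum_{b,\gamma}|\phi_{b,\gamma}|\tau^{|\gamma|}$ for a small $\tau\le1/2$. We identify a polynomial $f$ with the tuple $(f(b+t))_b$.

Suppose first that $\phi$ has no terms of order below $di$. Each of its monomials is divisible by some $t_l^i$. Thus $\phi=\sum_lt_l^i\phi_l$ with $\tau^i\sum_l\|\phi_l\|=\|\phi\|$. The remainder $\phi-\sum_lg_l\phi_l$ again has no terms of order below $di$, and its norm is at most $C\tau\|\phi\|$. Fix $\tau$ with $C\tau\le1/2$. Repeating the division and summing a geometric series removes the remainder.

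For general $\phi$, we first subtract a polynomial of degree at most $m_{di}(B)$ with the same $di$-jets. We obtain

$$\phi=f_0+\sum_lg_l\phi_l,\qquad \deg f_0\le m_{di}(B),\qquad \|f_0\|+\sum_l\|\phi_l\|\le C\|\phi\|.$$

Apply this decomposition recursively, to depth $k=\lceil j/i\rceil$, starting from the prescribed jets. The final remainder is a sum of terms containing $k$ factors $g_l$, so its $j$-jets vanish. The accumulated polynomial has degree at most $\sigma_1i(k-1)+m_{di}(B)\le\sigma j$, and its coefficients are bounded by $C^j$. ∎

**Lemma A3.** *Let $B\subset\mathbb R^d$, $\sigma>s(B)$, and $m=\lfloor\sigma j\rfloor$. For all large $j$, any real $j$-jets on $B$ of size at most one are realized by a transform $U(z)=\int_\Omega e^{z^Tx}u(x)\,dx$, where $u$ is real,*

$$\|u\|_\infty\le C^jm!,\qquad\text{and}\qquad |U(b+t)|\le C^j\quad(b\in B,\ \|t\|_\infty\le1).$$

**Proof.** Take $f=\sum_\gamma f_\gamma z^\gamma$ from Lemma A2. We may replace its coefficients by their real parts. Let $u$ be the polynomial of degree at most $2m$ with

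$$\int_\Omega x^\gamma u(x)\,dx=\gamma!\,f_\gamma\qquad(|\gamma|\le2m).$$

These moments are bounded by $C^jm!$. The orthonormal product Legendre polynomials of degree at most $2m$ have absolute coefficient sums at most $C^m$. Expanding $u$ in this basis gives $\|u\|_\infty\le C^jm!$.

The transform of $u$ agrees with $f$ through order $2m$. On the unit polydiscs around $B$, their difference is therefore at most $C^jm!/(2m)!$, which is below $1/2$ for large $j$. By Cauchy's estimate, the errors in the jets have size at most $1/2$. Correct these errors by the same construction and sum the resulting geometric series. ∎

## Appendix B. Proofs of the Upper Bounds

We first record a property of $j_*$. Its denominator in Algorithm 1 lies between $\log n$ and $\log n+2s\Lambda$. Hence

$$j_*\to\infty,\qquad \log j_*=\Lambda+O(\log\Lambda),\qquad r(s)\log N=sj_*\Lambda. \tag{B1}$$

**Lemma B1.** *Suppose $\log n=o(\log N)$. With probability tending to one, uniformly over $\Theta\times\mathcal P$, the candidate chosen by Algorithm 1 has the following property: the $(j+1)$-jet of each $M'_c-M_c$ at zero has size at most*

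$$\nu=C^jK^{-1/2}\max\{1,n/j\}^{j/2}.$$

**Proof.** Let $\mu=E(x)$, and note that $n\varrho^2\le j$. For $\|t\|_\infty\le2\varrho$, we have $|t^T(x-\mu)|\le4d\varrho\le1/2$. A second-order expansion and Hoeffding's lemma give, respectively,

$$|e^{-t^T\mu}M(t)|^n\ge C^{-j},\qquad E\big|e^{nt^T(\bar x_k-\mu)}\big|^2\le C^j. \tag{B2}$$

By (4), the function $e^{-nt^T\mu}(A_c-M_cM^{n-1})$ has mean zero and second moment at most $C^j/K$ at each such $t$. By Cauchy's formula, its supremum over $\|t\|_\infty\le\varrho$ is at most $C$ times its mean modulus on the torus of radius $2\varrho$. Markov's inequality bounds this supremum by $C^j/\sqrt K$ with probability tending to one.

Also, $E(n\varrho\|\bar x-\mu\|_1)\le d\sqrt{j/K}$. With probability tending to one, replacing $\mu$ by $\bar x$ therefore costs at most a factor $e^j$.

On these events, both the true pair and the chosen candidate have $T\le C^j/\sqrt K$. With (B2), this gives

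$$|M'_cM'^{\,n-1}-M_cM^{n-1}|\le\zeta|M|^n\quad\text{on }\|t\|_\infty\le\varrho,\qquad \zeta=C^j/\sqrt K.$$

Here $\zeta\to0$, because $j=o(\log N)$ and $K=N^{1-o(1)}$.

Put $w=M'/M$. Summing over $c$ yields $|w^n-1|\le J\zeta$. Since $w(0)=1$, continuity of the logarithm gives $n\log w=O(\zeta)$, and thus $w^{n-1}=1+O(\zeta)$. It follows that $|M'_c-M_c|\le C\zeta$ on the polydisc. Cauchy's estimate bounds the required coefficients by $C\zeta\varrho^{-j}$. ∎

**Lemma B2.** *Let $(\beta,P),(\beta',P')\in\Theta\times\mathcal P$. Suppose the $(j+1)$-jets of all $M'_c-M_c$ at zero have size at most $\nu\le j^{-j}$. Then, for all large $j$,*

$$\|\beta'-\beta\|\le C^j(\nu+j^{-\sigma j}) \tag{B3}$$

*in either of the following cases:*

1. *$0<\sigma<2$. The constant and the threshold for $j$ are uniform in $\beta$.*
2. *$0<\sigma<s(J,d)$, and $\beta$ is as in Proposition 1. The constant and the threshold may depend on $\beta$.*

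*In neither case do they depend on $\beta'$, $P$, or $P'$.*

**Proof.** Write $\delta_c=\beta'_c-\beta_c$ and $\varepsilon=\|\beta'-\beta\|$. Let $\rho$ and $\rho'$ be the measures $\Pr(x\in\cdot\,,\,y=J)$ under the two models. Define

$$G(z)=\int Xe^{z^Tx}\,d(\rho-\rho'),\qquad H(z)=\int XX^Te^{z^Tx}\,d\rho'.$$

Since $\rho'\ge P'/C$, the matrix $H(z)$ is uniformly positive definite for real $z$ in any bounded set.

*Step 1: a preliminary bound.* By Model (1),

$$e^{-\alpha_c}\begin{pmatrix}M_c-M'_c\\ \nabla(M_c-M'_c)\end{pmatrix}(t)=G(b_c+t)-\int Xe^{(b_c+t)^Tx}\big(e^{\delta_c^TX}-1\big)\,d\rho'. \tag{B4}$$

The $j$-jet of the left side has size at most $Cj\nu$. Taking $c=J$ and bounding the Taylor tail shows that $\|G\|\le C^jj^{-j}$ on bounded sets.

Now set $t=0$ in (B4) and take the inner product with $\delta_c$. On bounded intervals, $w(e^w-1)\ge w^2/C$. The integral thus contributes at least $\|\delta_c\|^2/C$, and we obtain

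$$\varepsilon\le C^jj^{-j}. \tag{B5}$$

*Step 2: a function that is nearly constant at every slope.* Let $E_c=G-H\delta_c$. Linearizing the exponential in (B4) shows that the $j$-jet of $E_c$ at $b_c$ has size at most

$$\omega=C(j\nu+\varepsilon^2).$$

Put $D=\det H$ and $\Phi=H^{-1}G$. Then $\Phi=\delta_c+H^{-1}E_c$, so

$$\|\Phi(b_c)-\delta_c\|\le C\omega. \tag{B6}$$

Let $W$ be any component of

$$D^2\partial_l\Phi=D\,\partial_l\{\operatorname{adj}(H)G\}-\operatorname{adj}(H)G\,\partial_lD .$$

This function is entire, and $|W(z)|\le Ce^{C\|z\|}$. Replacing $G$ by $E_c$ in the formula leaves it unchanged, because $\delta_c$ is constant. The Taylor coefficients of $D$, $\operatorname{adj}(H)$, and their first derivatives at $b_c$ have bounded absolute sums. Thus the $(j-1)$-jets of $W$ have size at most $Cj\omega$ *at all the slopes simultaneously*.

*Step 3: propagation along a curve.* Consider case 2. Fix $c<J$ and a curve $\Gamma$ through $b_c$ and $b_J$ with $s(B,\Gamma)>\sigma$.

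By its growth bound, $W$ differs from its Taylor polynomial at zero of degree $\lfloor\sigma(j-1)\rfloor$ by at most $C^jj^{-\sigma j}$ on any fixed polydisc. The $(j-1)$-jets of this polynomial on $B$ therefore have size at most $Cj\omega+C^jj^{-\sigma j}$. Lemma A1 gives

$$|W|\le C^j(\omega+j^{-\sigma j})\quad\text{on each fixed bounded part of }\Gamma. \tag{B7}$$

Since $D(b_J)>0$, the zeros of $D$ on the connected normalization of $\Gamma$ are discrete. Also $D(b_c)>0$. Some piecewise smooth path in $\Gamma$ therefore joins $b_J$ to $b_c$ and avoids these zeros. Along this path, $|D|$ stays bounded below for all measures in a weak neighborhood of $\rho'$. The possible measures $\rho'$ form a weakly compact set, so finitely many paths suffice, with a common lower bound.

Integrate $d\Phi$ along the appropriate path. By (B6), (B7), and $\delta_J=0$,

$$\|\delta_c\|\le C^j(\nu+\varepsilon^2+j^{-\sigma j}).$$

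This holds for every $c$. By (B5), $C^j\varepsilon\to0$, so the quadratic term can be absorbed. This proves (B3).

In case 1, apply the same truncation and Lemma A1 to the one-variable function $w\mapsto W(wb_c)$, with $\Gamma=\mathbb C$ and $B=\{0,1\}$. Then integrate along the real segment from $0$ to $b_c$, on which $D\ge1/C$. All constants are now uniform over $\|b_c\|\le R$. ∎

**Proof of part 1 of Theorems 1 and 2.** We have $j+1\le j_*$ and $\log n\le(a-1)_+\Lambda+\Lambda$. By (B1), the quantity $\nu$ in Lemma B1 satisfies

$$\log\nu\le-\tfrac12\log N+\tfrac12(j+1)(a-1)_+\Lambda+o(j_*\Lambda)\le-(1-o(1))\,r(s)\log N.$$

In particular, $\nu\le j^{-j}$ eventually, since $s\ge2$. Moreover,

$$C^j=N^{o(r(s))},\qquad j^{-\sigma j}=N^{-(\sigma/s+o(1))r(s)}.$$

Choose $\sigma\in((1-\eta)s,s)$ and apply Lemma B2. Case 1 gives the result for $s=2$, and case 2 gives it for $s=s(J,d)$. ∎

## Appendix C. Proofs of the Lower Bounds

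Let $P_0$ be the uniform distribution on $\Omega$. Call $\beta'$ *compatible* with $\beta$ if $\beta'_c-\beta_c=\beta'_{c'}-\beta_{c'}$ whenever $b_c=b_{c'}$. This imposes no restriction when the slopes of $\beta$ are distinct.

**Lemma C1.** *Fix $\beta\in\Theta$, let $B$ be its set of slopes, and let $\sigma>s(B)$. There is a constant $C$ with the following property. Suppose $j\ge C$, $n\ge Cj$, and $\beta'\in\Theta$ is compatible with $\beta$, with*

$$\varepsilon=\|\beta'-\beta\|\le C^{-j}j^{-\sigma j}.$$

*Then, for some $P\in\mathcal P$, the squared Hellinger distance between the laws of the RAMR data under $(\beta,P)$ and $(\beta',P_0)$ is at most*

$$Nn\big\{C^j\varepsilon^2(j/n)^j+Ce^{-n/C}\big\}. \tag{C1}$$

**Proof.** *Step 1: the covariate distribution.* Under $(\beta',P_0)$, category $c$ has subdensity $p'_c=e^{\beta_c'^TX}p'_J$. Each $p'_c$ is bounded below on $\Omega$. Put

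$$\phi_c(t)=\int_\Omega e^{(b_c+t)^Tx}\big(e^{(\beta'_c-\beta_c)^TX}-1\big)p'_J(x)\,dx.$$

These functions are bounded by $C\varepsilon$ on the unit polydisc. By compatibility, they agree for categories with equal slopes. Use Lemma A3, rescaled, to choose $u$ so that $U(b_c+t)$ and $\phi_c(t)$ have the same $j$-jet at zero for every $c$. Define

$$p_c=e^{\beta_c^TX}(p'_J+u),\qquad \Delta_c=p_c-p'_c.$$

The transform of $\Delta_c$ is $e^{\alpha_c}\{U(b_c+t)-\phi_c(t)\}$. Its Taylor coefficients are $\Delta_{c,\gamma}=\int x^\gamma\Delta_c(x)\,dx/\gamma!$. With $m=\lfloor\sigma j\rfloor\ge j$, we therefore have

$$\Delta_{c,\gamma}=0\ \ (|\gamma|<j),\qquad |\Delta_{c,\gamma}|\le C^j\varepsilon\ \ (\text{all }\gamma),\qquad \|\Delta_c\|_\infty\le C^jm!\,\varepsilon. \tag{C2}$$

Since $m!\le C^jj^{\sigma j}$, a large enough constant in the hypothesis makes $\|\Delta_c\|_\infty$ as small as we wish. Then each $p_c$ is bounded below on $\Omega$, and $\sum_cp_c$ integrates to one. Because $\lambda<1/3$, this density defines a law $P\in\mathcal P$. The $p_c$ are the category subdensities under $(\beta,P)$.

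*Step 2: smoothing by the other records.* Fix a smooth density $g$ supported in $\Omega/4$ with finite Fisher information. Let $q=g^{*k}$, where $k\ge n/C$. We claim that

$$\|\Delta_c*q\|_*\le C^j\varepsilon(j/n)^{j/2},\qquad\text{where }\ \|f\|_*^2=\int\frac{f^2}{\mathbf 1_\Omega*q}. \tag{C3}$$

Here $0/0=0$. The Fisher information of $g^{*i}$ is at most $C/i$ [21]. For densities $q_1,q_2$, the Cauchy–Schwarz inequality gives

$$\int\frac{(f_1*f_2)^2}{q_1*q_2}\le\int\frac{f_1^2}{q_1}\int\frac{f_2^2}{q_2}.$$

Divide the $k$ convolution factors into $|\gamma|$ nearly equal groups, and put one derivative on each group. This yields

$$\int\frac{(\partial^\gamma q)^2}{q}\le(Cj/n)^{|\gamma|}\le(Cj/n)^j\qquad(j\le|\gamma|\le m). \tag{C4}$$

Related inequalities for higher-order Fisher information appear in [22].

For $0\le\tau\le1$, let $\mu_\tau$ be the uniform probability measure on $\tau\Omega$, with $\mu_0$ the point mass at zero. We have $\mu_\tau*g\le C\,\mathbf 1_\Omega*g$. For $\tau\ge1/2$, this follows from the bounded density of $\mu_\tau$. For $\tau\le1/2$, the left side is bounded and supported in $3\Omega/4$, where $\mathbf 1_\Omega*g=1$. Consequently, $\mu_\tau*q\le C\,\mathbf 1_\Omega*q$.

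For any signed measure $h$,

$$(h*\partial^\gamma q)^2\le(|h|*q)\,\big(|h|*\{(\partial^\gamma q)^2/q\}\big).$$

Hence, if $|h|\le A\mu_\tau$ and $j\le|\gamma|\le m$, then (C4) implies

$$\|h*\partial^\gamma q\|_*\le CA(Cj/n)^{j/2}. \tag{C5}$$

Taylor's formula and the first part of (C2) give

$$\begin{aligned}(\Delta_c*q)(w)={}&\sum_{j\le|\gamma|<m}(-1)^{|\gamma|}\Delta_{c,\gamma}\,\partial^\gamma q(w)\\&+\sum_{|\gamma|=m}\frac1{\gamma!}\int_0^1m(1-\tau)^{m-1}\int_\Omega(-x)^\gamma\Delta_c(x)\,\partial^\gamma q(w-\tau x)\,dx\,d\tau.\end{aligned}$$

Apply (C5) to the first sum with $\tau=0$, and to the second sum for each $\tau$. In the second sum, $\sum_{|\gamma|=m}1/\gamma!=d^m/m!$ cancels the factor $m!$ in (C2). This proves (C3).

*Step 3: changing one record at a time.* Pass from one block law to the other in $n$ steps, changing the law of one record at each step. Both record laws satisfy $p_c,p'_c\ge\kappa_0g$ for all $c$ and a constant $\kappa_0>0$. We may therefore generate each of the other $n-1$ records as follows. For each $c$, with probability $\kappa_0$, it is a *marked* record of category $c$ with covariate density $g$. Otherwise, it comes from the remaining part of its law.

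Reveal the marks and categories of these records, and the covariates of the unmarked ones. This can only increase the Hellinger distance. Except with probability $Ce^{-n/C}$, each category has $k_c\ge n/C$ marked records.

Conditionally on what was revealed, the block summary is determined by the category of the changing record and the $J$ unrevealed covariate sums. Put $q_c=g^{*k_c}$. When that category is $c$, their joint subdensity is $(p_c*q_c)\otimes\bigotimes_{c'\ne c}q_{c'}$, or the same expression with $p'_c$. By (C3), the conditional squared Hellinger distance is at most

$$\sum_c\int\frac{(\Delta_c*q_c)^2}{p'_c*q_c}\le C^j\varepsilon^2(j/n)^j.$$

The triangle inequality over the $n$ steps contributes a factor $n^2$ to the squared distance. Subadditivity over independent blocks contributes a factor $K$. This proves (C1). ∎

**Lemma C2.** *Suppose $\log n=o(\log N)$. Fix $\eta\in(0,1)$ and $\beta\in\Theta$ with at least two distinct slopes, and let $s=s(B)$. Let $\beta'_N\in\Theta$ be compatible with $\beta$, with*

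$$\varepsilon=\|\beta'_N-\beta\|\le3N^{-(1+\eta)r(s)}.$$

*Then there are $P_N\in\mathcal P$ such that the total variation distance between the RAMR laws under $(\beta,P_N)$ and $(\beta'_N,P_0)$ tends to zero.*

**Proof.** We treat two subsequences separately.

If $a\le1+\eta$, then $(1+\eta)r(s)\ge(1+\eta)s/(2s+\eta)>1/2$. Take $P_N=P_0$. Even for the full data, the squared Hellinger distance is $O(N\varepsilon^2)\to0$.

If $a>1+\eta$, then $n\ge(\log N/\log n)^{1+\eta}$, so $n/\log N\to\infty$. The second term of (C1) therefore tends to zero. Take $j=\lceil(1+\eta/2)j_*\rceil$, and choose $\sigma>s$ with $\sigma(1+\eta/2)<s(1+\eta)$. By (B1), the hypotheses of Lemma C1 hold for large $N$, and

$$\begin{aligned}\log\{C^j\varepsilon^2(j/n)^j\}&\le-\big[2s(1+\eta)+(1+\eta/2)(a-1)-o(1)\big]j_*\Lambda\\&\le-(1+\eta/2)\log N.\end{aligned}$$

Since $Nn=N^{1+o(1)}$, the first term of (C1) also tends to zero. ∎

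**Proof of parts 2 and 3 of Theorem 1.** Take all intercepts equal to zero, $b_1=(R/2,0,\dots,0)^T$, and $b_2=\dots=b_J=0$. Then $s(B)=2$, and every perturbation of $\beta_1$ alone is compatible.

Let $\beta'$ be such a perturbation, with $\|\beta'-\beta\|=3\varepsilon$. The closed balls of radius $\varepsilon$ around $\beta$ and $\beta'$ are disjoint. Whenever the two data laws have total variation distance $o(1)$, it follows that

$$\mathcal R(\hat\beta,\beta,\varepsilon)+\mathcal R(\hat\beta,\beta',\varepsilon)\ge1-o(1). \tag{C6}$$

Part 2 follows from Lemma C2 with $\varepsilon=N^{-(1+\eta)r(2)}$. For part 3, apply Lemma C1 with $\sigma=3$, a sufficiently large fixed $j>1+1/\kappa$, and a sufficiently small fixed $\varepsilon$. Since $N\le n^{1/\kappa}$, the bound (C1) tends to zero. ∎

**Proof of part 2 of Theorem 2.** We use the averaging argument familiar from the theory of superefficiency [23]. Let $\varepsilon_N=N^{-(1+\eta)r(s)}$ and $f_N(\beta)=\mathcal R(\hat\beta,\beta,\varepsilon_N)$. The function $f_N$ is a supremum of lower semicontinuous functions, so it is measurable.

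Fix a unit vector $e$. By Proposition 1, Lemma C2, and (C6), almost every interior point $\beta$ satisfies

$$\liminf\{f_N(\beta)+f_N(\beta+3\varepsilon_Ne)\}\ge1.$$

Let $A$ be a compact subset of the interior of $\Theta$. The symmetric difference of $A$ and $A+3\varepsilon_Ne$ has measure tending to zero, and $0\le f_N\le1$. Fatou's lemma therefore gives $\liminf\int_Af_N\ge|A|/2$. The reverse Fatou lemma gives $\int_A\limsup f_N\ge|A|/2$. Since $A$ is arbitrary, $\limsup f_N\ge1/2$ almost everywhere. ∎

**Proof of Corollary 2.** For part 1, apply part 1 of Theorem 1 with $\eta/2$. The estimation error is then $o(\tau)$ with probability tending to one, uniformly.

For part 2, take $\beta$ as in the proof of parts 2 and 3 of Theorem 1. Obtain $\beta'_N$ by changing the second coordinate of $b_1$ from zero to $\tau$. For large $N$, both parameters belong to $\Theta(\tau)$, and their active sets differ. By Lemma C2, the two error probabilities of any selection rule sum to at least $1-o(1)$. ∎

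## References

1. Wang, C.; Chen, M.; Schifano, E.; Wu, J.; Yan, J. Statistical methods and computing for big data. *Stat. Its Interface* **2016**, *9*, 399–414.
2. Li, K.; Yang, J. Score-matching representative approach for big data analysis with generalized linear models. *Electron. J. Stat.* **2022**, *16*, 592–635.
3. Zheng, D.; Li, K.; Yang, J. Response-aided score-matching representative approaches for big data analysis and model selection under generalized linear models. *Algorithms* **2024**, *17*, 456.
4. Weinberg, C.R.; Umbach, D.M. Using pooled exposure assessment to improve efficiency in case-control studies. *Biometrics* **1999**, *55*, 718–726.
5. Saha-Chaudhuri, P. Covariate microaggregation for logistic regression: An application for analysis of confidential data. *arXiv* **2016**, arXiv:1603.05341.
6. Linton, O.; Whang, Y.J. Nonparametric estimation with aggregated data. *Econom. Theory* **2002**, *18*, 420–468.
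7. Meister, A. Optimal convergence rates for density estimation from grouped data. *Stat. Probab. Lett.* **2007**, *77*, 1091–1097.
8. Whitaker, T.; Beranger, B.; Sisson, S.A. Logistic regression models for aggregated data. *arXiv* **2019**, arXiv:1912.03805.
9. Huggins, J.H.; Adams, R.P.; Broderick, T. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *Adv. Neural Inf. Process. Syst.* **2017**, *30*.
10. Javanmard, A.; Fahrbach, M.; Mirrokni, V. PriorBoost: An adaptive algorithm for learning from aggregate responses. *arXiv* **2024**, arXiv:2402.04987.
11. Nagata, M. On the 14-th problem of Hilbert. *Am. J. Math.* **1959**, *81*, 766–772.
12. Hermite, C. Sur la fonction exponentielle. *C. R. Acad. Sci. Paris* **1873**, *77*.
13. Waldschmidt, M. Nombres transcendants et groupes algébriques. *Astérisque* **1979**, *69–70*.
14. Nivoche, S. Transcendental versions in $\mathbb C^n$ of the Nagata conjecture. *arXiv* preprint, **2019**.
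15. Lepski, O.; Nemirovski, A.; Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* **1999**, *113*, 221–253.
16. Cai, T.T.; Low, M.G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Stat.* **2011**, *39*, 1012–1041.
17. Demailly, J.P. Singular Hermitian metrics on positive line bundles. In *Complex Algebraic Varieties*; Lecture Notes in Mathematics 1507; Springer: Berlin, Germany, 1992; pp. 87–104.
18. Cutkosky, S.D.; Ein, L.; Lazarsfeld, R. Positivity and complexity of ideal sheaves. *Math. Ann.* **2001**, *321*, 213–234.
19. Lazarsfeld, R. *Positivity in Algebraic Geometry I*; Springer: Berlin, Germany, 2004.
20. Strycharz-Szemberg, B.; Szemberg, T. Remarks on the Nagata conjecture. *Serdica Math. J.* **2004**, *30*, 405–430.
21. Stam, A.J. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control* **1959**, *2*, 101–112.
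22. Bobkov, S.G. Fisher-type information involving higher order derivatives. *arXiv* preprint, **2024**.
23. Le Cam, L. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. Calif. Publ. Stat.* **1953**, *1*, 277–330.
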